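# The minimum-distance cost of approaching the Gaussian capacity with equiprobable constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equiprobable signaling on the complex Gaussian channel, at a fixed signal-to-noise ratio and as the number of points grows. Amplitude and phase-shift keying (APSK) is known to approach the capacity in this regime. We determine the best trade-off between minimum distance and mutual information over all planar constellations, and we show that APSK with a variable number of points per circle attains it. Reaching the capacity costs exactly a factor 2 (3 dB) in squared minimum distance, compared with the best packing. If a factor $e^\delta$ of this loss is recovered, the smallest limiting gap to capacity is $\exp(-(\beta+o(1))/\delta)$ as $\delta\to0$. The constant $\beta$ is explicit and involves the first zero of the Bessel function $J_0$.

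## I. Introduction

The channel in this paper is $Y=X+N$, where the complex input has energy $\mathbb E|X|^2\le1$ and $N$ is circular Gaussian noise with variance $N_0=1/\mathrm{snr}$ and density $\phi$. Its capacity is $\ln(1+\mathrm{snr})$ nats. The optimal input density is $\gamma(x)=e^{-|x|^2}/\pi$, with output density $q=\gamma*\phi$. Put $\rho=\mathrm{snr}/(1+\mathrm{snr})$. The gap to capacity of an input law $\mu$ is

$$g(\mu)=\ln(1+\mathrm{snr})-I(X;Y)=D(\mu*\phi\,\|\,q)+\rho\,(1-\mathbb E|X|^2).\tag{1}$$

A constellation $\mathcal C$ is a set of $M$ points used with equal probabilities. We call it APSK if it is a union of regular polygons centred at the origin, with arbitrary sizes and phase offsets. Under the energy constraint, we measure its minimum distance by the *distance figure*

$$\Delta(\mathcal C)=\frac{\sqrt3}{2\pi}\,M\,d_{\min}^2 .$$

For large $M$, the best figure is $2$, obtained by cutting a disc out of the hexagonal lattice. Square QAM gives $3\sqrt3/\pi\approx1.654$. At high signal-to-noise ratio (SNR), these two designs stay 1.33 dB and 1.53 dB away from the capacity [2].

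Unequal spacing removes this loss. Sun and van Tilborg showed this on the line [3], and Schwarte gave general sufficient conditions [4]. Méric used the Box–Muller transform to obtain capacity-achieving APSK with $n$ circles of $n$ points [1]. The innermost circle of that design has squared radius about $1/(2n)$, so its distance figure is $O(1/n)$. This raises the question of how much distance must be given up.

Wu and Verdú [5] and Ma, Wu and Yang [6] bounded the gap in terms of the cardinality alone. Koch *et al.* found the high-SNR gap under a constraint on the support [7]. Two constructions are closer to our question. Larsson proposed Gaussian-shaped spirals and approximated their symbol error rate [8]. Shao *et al.* designed APSK with $d_{\min}^2$ of the optimal order $1/M$ and a bounded gap [9]. To our knowledge, the smallest gap compatible with a given distance figure has not been determined.

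In this work, we determine it for fixed SNR and $M\to\infty$. Section II shows that APSK is asymptotically optimal for every figure $\Delta<2$, and that the gap can vanish if and only if $\Delta\le1$. Our main result, in Section III, gives the exact exponent of the gap just above this threshold. It also yields APSK with $\Delta>1$ and gap $M^{-1+o(1)}$.

## II. APSK signals attain the best trade-off between distance and rate

We start from a classical packing inequality [10].

**Theorem (Oler).** *A compact convex planar set of area $A$ and perimeter $p$ contains at most $\frac{2A}{\sqrt3d^2}+\frac p{2d}+1$ points at mutual distances at least $d$.*

Let $X$ be uniform on a constellation with figure at least $\Delta$, and define $d$ by $\sqrt3Md^2=2\pi\Delta$. Let $U$ be independent of $X$ and uniform on the centred square of side $\sqrt d$. Applying the theorem to the translates of this square, we find that

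$$|U|\le\sqrt d\quad\text{and}\quad X+U\text{ has a density at most }\frac{(1+\sqrt d)^2}{\pi\Delta}.\tag{2}$$

Accordingly, let $\mathcal F_\Delta$ be the set of probability densities $f\le1/(\pi\Delta)$ with energy at most 1. Under this density bound, the least energy is $\Delta/2$, attained by the uniform law on a centred disc. For $0<\Delta<2$, define

$$G(\Delta)=\inf_{f\in\mathcal F_\Delta}g(f).$$

**Lemma 1.** *The gap $g$ is weakly continuous on the laws of energy at most 1. The infimum $G(\Delta)$ is attained by a unique density $f_\Delta$, which is radial. The function $G$ is continuous on $(0,2)$.*

*Proof.* The first claim is standard (compare [4]). Weak convergence of the inputs gives pointwise convergence of the output densities $p$. These are bounded by $B=1/(\pi N_0)$, and

$$-p\ln B\le-p\ln p\le|y|\,p+e^{-|y|}.$$

Hence the entropy integrals have uniformly small tails, and they converge.

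Entropy is strictly concave and convolution with $\phi$ is injective, so $g$ is strictly convex. The set $\mathcal F_\Delta$ is convex, weakly compact and invariant under rotations, which gives the second claim. Finally, $G$ is a convex function of $1/\Delta$, so it is continuous. ∎

We now turn a radial density $f$ into an APSK constellation. Let $F(r)$ be the mass of $f$ in the disc of radius $r$. Take $\Delta'>0$ and an integer $b\ge2$ such that

$$f\le\frac b{(b+1)\pi\Delta'}.\tag{3}$$

Define $d$ by $\sqrt3Md^2=2\pi\Delta'$, and put

$$\ell=\frac{\sqrt3}2d,\qquad W=(b+1)\ell,\qquad S_k=\left\lfloor\frac{\min\{MF(kW),M-1\}}b\right\rfloor .$$

For $k\ge1$, *band $k$* consists of the $b$ circles of radii $kW+i\ell$, $0\le i<b$. Each carries $n_k=S_k-S_{k-1}$ equally spaced points, and consecutive circles are offset by the angle $\pi/n_k$. Between 1 and $b$ of the $M$ points are left over. We space them equally on the circle of radius $W/2$, which we count as one more band.

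**Lemma 2.** *This constellation has figure at least $\Delta'$, even if each band is rotated arbitrarily. The distribution function $F_M$ of its modulus satisfies*

$$F(r-2W)-\frac{2b}M\le F_M(r)\le F(r)+\frac{2b}M.\tag{4}$$

*If $F(R)\ge1-1/M$, every point has modulus at most $R+2W$.*

*Proof.* From (3) and $M\ell d=\pi\Delta'$,

$$n_k\le(2k-1)\frac{\pi W}d+1\le\frac{2\pi kW}d-2 .$$

The central circle satisfies $b\le\pi W/d-2$. Thus each circle of radius $r$ carries $n\le2\pi r/d-2$ points. For $n\ge2$ we have $\sin(\pi/n)\ge\pi/(n+2)$, so neighbours on a circle are at distance $2r\sin(\pi/n)\ge d$.

Points on consecutive circles of a band, of radii $r$ and $r+\ell$, are at squared distance at least

$$\ell^2+4r^2\sin^2\frac\pi{2n}\ge\ell^2+\frac{d^2}4=d^2.$$

Here we used $2\sin(x/2)\ge\sin x$ if $n\ge2$, and $r\ge d$ if $n=1$. Any other two radii differ by at least $\min\{2\ell,W/2\}\ge d$.

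For $kW\le r<(k+1)W$, the number of points of modulus at most $r$ lies between $bS_{k-1}$ and $bS_k+b$, with $S_{-1}=0$. This gives (4). Lastly, band $k$ is empty when $(k-1)W\ge R$. ∎

Let $G_M(\Delta)$ be the infimum of the gap over all $M$-point constellations with energy at most 1 and figure at least $\Delta$. Let $G^\circ_M(\Delta)$ be the same infimum over APSK constellations. Set $\Gamma(\Delta)=0$ for $\Delta\le1$ and

$$\Gamma(\Delta)=1-\ln\Delta-\sqrt{2/\Delta-1}\qquad(1\le\Delta\le2).$$

**Theorem 1.** *For every fixed SNR and $0<\Delta<2$,*

$$\lim_{M\to\infty}G_M(\Delta)=\lim_{M\to\infty}G^\circ_M(\Delta)=G(\Delta).$$

*This limit is zero if and only if $\Delta\le1$. Moreover $\Gamma(\rho\Delta)\le G(\Delta)\le\Gamma(\Delta)$, so $G(\Delta)\to\Gamma(\Delta)$ as $\mathrm{snr}\to\infty$.*

*Proof.* <u>Converse:</u> A sequence of admissible constellations is tight. By (2), each of its weak limit points belongs to $\mathcal F_\Delta$. Lemma 1 gives $\liminf G_M(\Delta)\ge G(\Delta)$.

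<u>Achievability:</u> Fix $\Delta<\Delta'<\Delta''<2$. Apply the construction to $f=f_{\Delta''}$, with a fixed $b$ large enough for (3). Then $W\to0$. Since $f$ has finite energy, we may take $R=o(\sqrt M)$. By (4), the energy of the constellation is at most

$$\int(|x|+2W)^2f(x)\,dx+\frac{2b}M(R+2W)^2\le1+o(1).$$

Also by (4), its modulus converges in law to that of $f$.

Spreading an $n$-gon of radius $r$ uniformly over its circle moves a mass $n/M$ by at most $\pi r/n$. A fixed disc meets $O(\sqrt M)$ circles. Spreading all the polygons therefore changes the integral of a compactly supported Lipschitz function by $O(M^{-1/2})$. Hence the constellations converge weakly to $f$.

Scaling by a factor $1-o(1)$ enforces the energy constraint and keeps the figure above $\Delta$. So $\limsup G_M^\circ(\Delta)\le G(\Delta'')$, and we let $\Delta''\downarrow\Delta$.

<u>Value of the limit:</u> By (1) and Lemma 1, $G(\Delta)=0$ exactly when $\gamma\in\mathcal F_\Delta$, that is, when $\Delta\le1$.

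For $1<\Delta<2$, put $s=\sqrt{\Delta(2-\Delta)}$, $t_0=\Delta-s$ and

$$f_0(x)=\frac1{\pi\Delta}\exp\big(-(|x|^2-t_0)_+/s\big).$$

This function has mass 1 and energy 1. If $X$ has density $f\in\mathcal F_\Delta$, its differential entropy satisfies

$$h(f)\le-\int f\ln f_0=\ln(\pi\Delta)+\frac{\mathbb E|X|^2-t_0+\mathbb E(t_0-|X|^2)_+}s .$$

Both expectations are largest for $f=f_0$. The maximum entropy on $\mathcal F_\Delta$ is therefore $h(f_0)=\ln(\pi e)-\Gamma(\Delta)$. The last expression is also the maximum for $\Delta\le1$.

Data processing gives $g(f_0)\le D(f_0\|\gamma)=\Gamma(\Delta)$. Conversely, if the input lies in $\mathcal F_\Delta$, then the density of $\sqrt\rho\,Y$ lies in $\mathcal F_{\rho\Delta}$. Thus $g=\ln(\pi e)-h(\sqrt\rho\,Y)\ge\Gamma(\rho\Delta)$. ∎

For example, $\Gamma(3\sqrt3/\pi)\approx0.0394$. At any fixed SNR, sufficiently large APSK constellations can therefore have a *larger* minimum distance than square QAM of the same size and energy, together with a gap below 0.04 nat. At high SNR, this is about 0.17 dB instead of 1.53 dB.

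Above the threshold, a ring structure is even forced. The proof adapts the analyticity argument used for peak constraints by Smith [11] and by Shamai and Bar-David [12].

**Theorem 2.** *Fix the SNR and $1<\Delta<2$. Then $f_\Delta$ is the uniform density on an unbounded set of area $\pi\Delta$. This set is a locally finite union of infinitely many concentric annuli, the first of which may be a disc. Every sequence of constellations with $M\to\infty$, energy at most 1, figure at least $\Delta$ and gap tending to $G(\Delta)$ converges weakly to $f_\Delta$.*

*Proof.* The last claim follows from the converse above and the uniqueness of $f_\Delta$.

<u>Optimality condition:</u> For $f\in\mathcal F_\Delta$, put $i_f(x)=-\mathbb E\ln(f*\phi)(x+N)$. Jensen's inequality and the bound $f*\phi\le1/(\pi N_0)$ give $|\ln(f*\phi)(y)|\le C(1+|y|^2)$, uniformly in $f$. So $i_f$ is real analytic, with at most quadratic growth.

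Let $f^\epsilon=(1-\epsilon)f_\Delta+\epsilon f$. Gibbs' inequality gives

$$\epsilon\int i_{f^\epsilon}\,(f-f_\Delta)\le h(f^\epsilon*\phi)-h(f_\Delta*\phi)\le0 .$$

Dividing by $\epsilon$ and letting $\epsilon\to0$, we see that $f_\Delta$ maximises $\int i_{f_\Delta}f$ on $\mathcal F_\Delta$.

As $\Delta<2$, the energy constraint is strictly feasible. It therefore has a Lagrange multiplier $\lambda\ge0$, which vanishes if $f_\Delta$ has energy below 1. Put $\Psi=i_{f_\Delta}-\lambda|x|^2$. Then $f_\Delta$ maximises $\int\Psi f$ over all densities $f\le1/(\pi\Delta)$ of finite energy. Moving mass towards larger values of $\Psi$ cannot be possible, so for some constant $c$,

$$f_\Delta=\frac1{\pi\Delta}\ \text{ a.e. on }\Omega=\{\Psi>c\},\qquad f_\Delta=0\ \text{ a.e. on }\{\Psi<c\}.$$

<u>Annuli:</u> Suppose that $\Psi$ is constant. Convolution with $\phi$ is injective on tempered distributions, so $\ln(f_\Delta*\phi)$ is quadratic. Then $f_\Delta$ is a circular Gaussian of energy at most 1. Its peak is at least $1/\pi$, which contradicts $\Delta>1$. The radial analytic function $\Psi-c$ thus vanishes on a locally finite set of radii, and $f_\Delta$ is uniform on $\Omega$.

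<u>Unboundedness:</u> Expanding the square in $\phi$ gives $\Psi(x)=(\mathrm{snr}-\lambda)|x|^2-\Lambda(x)+\text{const}$, where

$$\Lambda(x)=\mathbb E\ln\int e^{(2u\cdot(x+N)-|u|^2)/N_0}f_\Delta(u)\,du$$

and the dot is the scalar product of $\mathbb R^2$. The function $\Lambda$ is radial and strictly convex, so it increases strictly with $|x|$.

If $\lambda\ge\mathrm{snr}$, then $\Omega$ is a disc. The energy is then $\Delta/2<1$, which forces $\lambda=0$, a contradiction. Hence $\lambda<\mathrm{snr}$. If $\Omega$ were bounded, $\Lambda$ would grow at most linearly and $\Psi$ would tend to $+\infty$, again a contradiction. Being unbounded and of finite area, $\Omega$ has infinitely many annuli. ∎

## III. The gap opens exponentially slowly at the threshold

At infinite SNR, the gap above the threshold is $\Gamma(e^\delta)\sim\delta^3/6$. At finite SNR it is much smaller, because the noise hides fast oscillations of the input density. How fast these oscillations can be is governed by the following result, which is the planar case of a theorem in [13], rescaled. Let $j=2.4048\ldots$ be the first positive zero of $J_0$.

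**Theorem (Ehm–Gneiting–Richards).** *If the characteristic function of a probability density $f$ on $\mathbb R^2$ vanishes outside the disc of radius 2, then $\int|x|^2f(x)\,dx\ge j^2$.*

We need its dual form.

**Lemma 3.** *For every $a<j^2$, there is a finite sum $\Phi(r)=\sum_ic_iJ_0(\xi_ir)$, with all $\xi_i\ge2$, such that $\Phi(r)\le r^2-a$ for all $r\ge0$.*

*Proof.* As $\Phi$ ranges over these sums, the functions $(r^2-a-\Phi(r))/(1+r^2)$ form an affine subspace of $C([0,\infty])$. Suppose that it misses the open cone of strictly positive functions. The Hahn–Banach theorem then gives a nonzero positive functional that is nonpositive on the subspace. Write it as

$$u\mapsto\int_{[0,\infty)}(1+r^2)u\,d\nu+\nu_\infty u(\infty).$$

We obtain $\int J_0(\xi r)\,d\nu=0$ for all $\xi\ge2$, and $\int(r^2-a)\,d\nu+\nu_\infty\le0$.

In particular $\nu\ne0$, and we normalise it to mass 1. The rotation-invariant law whose modulus has law $\nu$ has a characteristic function supported in the disc of radius 2, and hence has a density. Its second moment is at most $a<j^2$, contrary to the theorem. ∎

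We use the following facts on the Laguerre polynomials $L_k$ [14, §5.1, (7.21.3), Theorem 8.1.3]. They are orthonormal for $e^{-u}du$ on $(0,\infty)$, where $|L_k(u)|\le e^{u/2}$. They satisfy $L_k'=-\sum_{l<k}L_l$, and

$$\sum_{k\ge0}z^kL_k(u)=\frac{e^{-uz/(1-z)}}{1-z},\qquad L_k(u/k)\underset{k\to\infty}\longrightarrow J_0(2\sqrt u).\tag{5}$$

The limit is locally uniform in $\mathbb C$. By Hurwitz's theorem, the smallest zero $u_m$ of $L_m$ satisfies $mu_m\to j^2/4$. Put

$$\kappa=\sqrt{1-\rho^2},\qquad w=\frac{1-\kappa}{1+\kappa},\qquad\sigma_k=\frac{w^k}{1+\kappa},\qquad e_k(t)=e^{-t/\kappa}L_k(2t/\kappa).$$

Then $|e_k|\le1$ on $[0,\infty)$, and the $e_k$ are orthogonal in $L^2(0,\infty)$ with squared norm $\kappa/2$.

Let $X^*$ have density $\gamma$, let $Y^*=X^*+N$, and define $\psi_k(y)=\mathbb E[e_k(|X^*|^2)\mid Y^*=y]$. The next lemma is a form of the classical diagonalisation of Gaussian kernels. Orthogonal expansions were used for capacity gaps in [5]. The advantage of the present basis is that it is uniformly bounded.

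**Lemma 4.** *We have $|\psi_k|\le1$ and*

$$\mathbb E\,\psi_k(x+N)=\sigma_k\,e^{|x|^2}e_k(|x|^2),\qquad\mathbb E\,\psi_k(Y^*)^2=\kappa\sigma_k/2 .$$

*Proof.* The bound follows from $|e_k|\le1$. Given $Y^*=y$, the variable $X^*$ is Gaussian with mean $\rho y$ and variance $1-\rho$. Since $\rho^2N_0+1-\rho=\kappa^2$, we get $\mathbb E\psi_k(x+N)=\mathbb Ee_k(|\rho x+\kappa X^*|^2)$.

For $0<z<1$, (5) gives $\sum z^ke_k(t)=e^{-\lambda t}/(1-z)$, with $\lambda=\frac{1+z}{\kappa(1-z)}$. A Gaussian integral then yields

$$\sum_kz^k\,\mathbb E\psi_k(x+N)=\frac{\exp\left(-\frac{\lambda\rho^2|x|^2}{1+\lambda\kappa^2}\right)}{(1-z)(1+\lambda\kappa^2)}=\frac{e^{|x|^2}\exp\left(-\frac{1+wz}{\kappa(1-wz)}|x|^2\right)}{(1+\kappa)(1-wz)} .$$

Comparing coefficients proves the first identity. It implies

$$\mathbb E\psi_k(Y^*)^2=\mathbb E\big[\psi_k(Y^*)e_k(|X^*|^2)\big]=\sigma_k\int_0^\infty e_k(t)^2\,dt,$$

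which is the second. ∎

We can now state our main result.

**Theorem 3.** *Fix the SNR and let*

$$\beta=j^2\,\kappa\operatorname{artanh}\kappa,\qquad\kappa=\frac{\sqrt{1+2\,\mathrm{snr}}}{1+\mathrm{snr}} .$$

*For every $\epsilon>0$, there is $\delta_0>0$ such that, for all $0<\delta<\delta_0$ and all $M\ge e^{\beta/\delta}$,*

$$e^{-(\beta+\epsilon)/\delta}\le G_M(e^\delta)\le G_M^\circ(e^\delta)\le e^{-(\beta-\epsilon)/\delta}.$$

*In particular, $\delta\ln G(e^\delta)\to-\beta$ as $\delta\downarrow0$.*

*Proof.* Throughout, $\delta$ is small, and constants do not depend on $\delta$ or $M$. Note that $\ln(1/w)=2\operatorname{artanh}\kappa$.

<u>Step 1: the lower bound.</u> Let $\mu$ be the law of any $M$-point constellation with energy at most 1 and figure at least $e^\delta$. Put

$$a_k=\int e^{|x|^2}e_k(|x|^2)\,d(\mu-\gamma).$$

Apply the Donsker–Varadhan inequality to the test function $s\psi_k$, with $|s|\le1$. Using (1), Lemma 4 and the bound $e^u\le1+u+u^2$ for $|u|\le1$, we get $g(\mu)\ge\sigma_k(sa_k-s^2/2)$. Hence

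$$g(\mu)\ge\tfrac12\sigma_k\min\{a_k^2,1\}\qquad\text{for every }k.\tag{6}$$

We show that some $a_k$ of low index is not too small. Let $m=\lceil(1+\epsilon)\kappa j^2/(4\delta)\rceil$ and $\tau=\kappa u_m$, so that $\tau\sim\delta/(1+\epsilon)$. As in the theory of Gauss quadrature, consider the probability density

$$\omega(t)=\text{const}\cdot e^{-t/\kappa}\left(\frac{L_m(t/\kappa)}{t-\tau}\right)^2,\qquad t>0 .$$

Its mean is $\tau$, because $L_m$ is orthogonal to all polynomials of lower degree.

The function $v(t)=(1+\delta-t)\,\omega(t)$ is $e^{-t/\kappa}$ times a polynomial of degree $2m-1$. Therefore

$$v=\sum_{k<2m}v_ke_k,\qquad|v_k|\le\frac2\kappa\int_0^\infty|v|\,dt=O(1).$$

Let $H(x)=e^{|x|^2}v(|x|^2)$. On the one hand,

$$\int H\,d\gamma=\int_0^\infty v\,dt=1+\delta-\tau .$$

On the other hand, the inequality $e^z(1-z)\le1$ at $z=|x|^2-\delta$ gives $H(x)\le e^\delta\omega(|x|^2)$. So the positive part of $H$ satisfies $\int H_+\,dx\le\pi e^\delta$. Moreover, $H_+$ vanishes for $|x|^2\ge1+\delta$. Its Lipschitz constant is $O(m^2)$, since $|e_k'|\le(2k+1)/\kappa$. By (2),

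$$\int H\,d\mu\le\mathbb EH_+(X+U)+O(m^2\sqrt d)\le1+O(m^2M^{-1/4})=1+o(\delta).$$

Subtracting, we obtain $\sum_{k<2m}v_ka_k\le-(\delta-\tau)+o(\delta)\le-c\delta$ for some $c>0$. Thus $|a_k|\ge c'\delta^2$ for some $k<2m$, and (6) gives

$$g(\mu)\ge c''\delta^4w^{2m}=\exp\left(-\frac{(1+\epsilon)\beta+o(1)}\delta\right).$$

As $\epsilon$ is arbitrary, the lower bound follows.

<u>Step 2: a nearly Gaussian density with a lower peak.</u> For a signed measure $\nu$, put $\|\nu\|^2=\int(\nu*\phi)^2/q$. This is a Hilbert norm with two useful properties:

- By Cauchy–Schwarz, both $\int d\nu$ and $\int|x|^2d\nu=\int(|y|^2-N_0)(\nu*\phi)\,dy$ are $O(\|\nu\|)$.
- By (1) and $D\le\chi^2$, every law $\mu$ of energy exactly 1 satisfies $g(\mu)\le\|\mu-\gamma\|^2$.

Fix $0<a'<a<j^2$, write $a/a'=1+3\theta$, and take $\Phi$ from Lemma 3. Set

$$K=\frac{\kappa a'}{2\delta},\qquad k_i=\left\lceil\frac{\xi_i^2K}4\right\rceil\ge K,\qquad\eta_0(t)=\frac\delta{a'}\sum_ic_i\,e_{k_i}(t).$$

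Then $|\eta_0|\le B\delta$ for a constant $B$. We claim that

$$\eta_0(t)\le t-(1+2\theta)\delta\qquad(t\ge0).$$

This is immediate for $t\ge(B+1+2\theta)\delta$. For smaller $t$, write $t=\delta r^2/a'$, so that $r$ is bounded and $2t/\kappa=r^2/K$. By (5), $e_{k_i}(t)=J_0(\xi_ir)+o(1)$ uniformly. Hence

$$\eta_0(t)\le\frac\delta{a'}\big(r^2-a+o(1)\big)=t-(1+3\theta)\delta+o(\delta),$$

which proves the claim.

Regard functions of $t$ as functions of $x$ through $t=|x|^2$. Since $(e_k\gamma)*\phi=\psi_kq$, Lemma 4 gives $\|\eta_0\gamma\|=O(w^{K/2})$. The mass and energy of $\eta_0\gamma$ are thus $O(w^{K/2})$. We cancel both by adding to $\eta_0$ a combination of the indicators of $[0,1]$ and $[1,2]$, with coefficients $O(w^{K/2})=o(\delta)$. The resulting function $\eta$ satisfies $|\eta|\le1$ and $\eta(t)\le t-(1+\theta)\delta$.

So $f=(1+\eta)\gamma$ is a radial probability density of energy 1. Using $1+z\le e^z$, we have

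$$f\le\frac{e^{-(1+\theta)\delta}}\pi,\qquad f\le2\gamma,\qquad\|f-\gamma\|^2=O(w^K).\tag{7}$$

<u>Step 3: discretisation.</u> Apply the construction of Section II to $f$, with $\Delta'=e^{(1+\theta/2)\delta}$ and $b=\lceil\delta^{-2}\rceil$. Condition (3) follows from (7). Let $\mu$ be the law obtained and $\bar\mu$ its average over all rotations.

Write $\tilde O$ for bounds that hold up to a fixed power of $\ln M$. Since $1/\delta\le(\ln M)/\beta$, we have $b=\tilde O(1)$ and $W=\tilde O(M^{-1/2})$. In Lemma 2, we may take $R=\sqrt{\ln(2M)}$. For $r\le R+2W$ we have $e^{r^2}=O(M)$, and (4) and (7) give

$$|F_M(r)-F(r)|=\tilde O\big(M^{-1/2}e^{-r^2}+M^{-1}\big).$$

For larger $r$, we have $F_M(r)=1$ and $1-F(r)\le2e^{-r^2}$. Integrating these bounds yields

$$\int_0^\infty|F_M-F|\,e^{r^2/2}\,dr=\tilde O(M^{-1/2}),\qquad\int e^{|x|^2}d\mu=\tilde O(1).\tag{8}$$

Let $[x]$ denote the unit mass at $x$. A Gaussian integral gives

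$$\langle[x],[x']\rangle=\kappa^{-2}\exp\frac{2\rho\,x\cdot x'-\rho^2|x|^2-\rho^2|x'|^2}{\kappa^2}.$$

At $x'=x$, the mixed second derivatives of this kernel are $O\big((1+|x|^2)e^{2\rho|x|^2/(1+\rho)}\big)$. Since $\rho<1$,

$$\text{the derivative of }x\mapsto[x]\text{ has norm }O(e^{|x|^2/2}).\tag{9}$$

Integration by parts in the radius, with (8) and (9), gives $\|\bar\mu-f\|=\tilde O(M^{-1/2})$.

By (9), spreading one polygon of radius $r$ over its circle changes $\mu$ by $O(re^{r^2/2}/M)$ in norm. Now rotate the bands by independent uniform angles. Their contributions to $\mu-\bar\mu$ are independent and centred. Applying Cauchy–Schwarz within each band and summing over the nonempty circles, we get

$$\mathbb E\|\mu-\bar\mu\|^2\le\frac{Cb}{M^2}\sum_{\text{circles}}r^2e^{r^2}\le\tilde O(M^{-1})\int e^{|x|^2}d\mu=\tilde O(M^{-1}).$$

We may therefore fix the rotations so that $\|\mu-f\|=\tilde O(M^{-1/2})$.

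The energy of $\mu$ is then $1+\tilde O(M^{-1/2})$. Rescale $\mu$ to energy 1. Each point moves by $\tilde O(M^{-1/2})$, so by (8) and (9) the bound on $\|\mu-f\|$ persists. The figure remains at least $e^\delta$, because the margin $\theta\delta/2\ge\theta\beta/(2\ln M)$ dominates $\tilde O(M^{-1/2})$.

<u>Conclusion:</u> We have built an admissible APSK constellation with

$$g(\mu)\le\|\mu-\gamma\|^2=O\big(e^{-a'\kappa\operatorname{artanh}(\kappa)/\delta}\big)+\tilde O(M^{-1}).$$

For $M\ge e^{\beta/\delta}$, the last term is at most $\delta^{-O(1)}e^{-\beta/\delta}$. Taking $a'$ close to $j^2$ proves the upper bound. The statement on $G$ follows from Theorem 1. ∎

At 5, 10 and 15 dB, the exponent $\beta$ is about 2.92, 1.07 and 0.356. The theorem also gives the trade-off between distance and convergence speed.

**Corollary.** *Fix the SNR and $0<\alpha<1$. Among $M$-point constellations with energy at most 1 and gap at most $M^{-\alpha}$, the largest distance figure is*

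$$1+\frac{\beta/\alpha+o(1)}{\ln M},$$

*and the same holds among APSK constellations. There are also APSK constellations with energy at most 1, figure larger than 1 and gap $M^{-1+o(1)}$.*

*Proof.* For $0<\alpha'\le1$, take $\delta=\beta/(\alpha'\ln M)$. By Theorem 3, both $G_M(e^\delta)$ and $G_M^\circ(e^\delta)$ equal $M^{-\alpha'+o(1)}$. Letting $\alpha'$ approach $\alpha$ from either side gives the first claim. The choice $\alpha'=1$ gives the second. ∎

## IV. Concluding remarks

The design of [1] has distance figure $O(M^{-1/2})$. By Stirling's formula, its energy is $1-(\ln2)/(2n)+O(n^{-2})$. Used as defined there, it thus has a gap of order at least $M^{-1/2}$, by (1). The corollary improves both quantities at once. Theorem 1 shows that no capacity-achieving sequence of equiprobable planar constellations, APSK or not, has a limiting figure above 1. Any such sequence asymptotically loses at least 3.01 dB of minimum distance against the best packing, and at least 2.18 dB against square QAM.

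Our results are asymptotic in $M$ at fixed SNR, and they do not identify the best constellation of a practical size. The constellations of Theorem 3 depend on the SNR, and they rely on a separation argument and on random rotations. The one with a gap below 0.04 nat is explicit and independent of the SNR, since it can be obtained by applying the band construction to $f_0$.

Two questions remain. We do not know the radii of the annuli in Theorem 2. We also do not know the smallest gap when $M<e^{\beta/\delta}$, where the cardinality and the distance constraint may both matter.
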